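# Reinforcement Learning in Reward-Mixing MDPs with Exponentially Many Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for reinforcement learning with a hidden context usually require either few contexts or observations that reveal the context. We remove both requirements for a broad class of reward-mixing Markov decision processes (MDPs). The context is a vector of $L$ hidden bits, independent or coupled through an unknown tree, and each reward depends on one unknown bit. There are $2^L$ contexts, for which existing bounds scale as $(SA)^{\min(2^{L+1}-1,H)}$, with $S$ states, $A$ actions and horizon $H$. We learn an $\epsilon$-optimal history-dependent policy from $\tilde O(\mathrm{poly}(H,L,\epsilon^{-1})\cdot S^2A^2)$ episodes. The factor $S^2A^2$ is optimal, as it is already necessary for two contexts. We assume nothing about the dynamics, the biases of the bits or the strength of their couplings. Exploration and model recovery take polynomial time, and a planner is called once. We also show that polynomial sample complexity is impossible if a reward may depend on two bits, if hidden variables may take four values, or if the bits may affect transitions.

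## 1 Introduction

An agent that serves a population must often adapt to a user whose type it cannot see. Reward-mixing MDPs (RM-MDPs) model this task. Each episode draws a hidden reward model, while the dynamics stay fixed, and a good policy uses early rewards to anticipate later ones. Kwon, Efroni, Caramanis and Mannor [1] showed that two equally likely reward models can be learned from $\tilde O(\mathrm{poly}(H,\epsilon^{-1})S^2A^2)$ episodes, with no assumption on the dynamics.

Real populations have many types, since users differ in many attributes at once. Here the general theory is discouraging. With $M$ contexts, the upper bound of [3] has exponent $\min(2M-1,H)$, and $(SA)^{\Omega(\sqrt M)}$ episodes can be necessary. Ten binary attributes already give $M=1024$.

We study contexts made of $L$ binary *traits* that form a Markov chain indexed by a tree. The learner knows neither the tree nor which trait governs which reward. The class contains:

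- two-context RM-MDPs with arbitrary unknown weights ($L=1$);
- users with $L$ independent attributes;
- preferences inherited along a topic taxonomy, as in the user model of [13];
- rewards that depend on whether a hidden real number, such as a willingness to pay, exceeds one of $L$ unknown thresholds;
- independent hidden two-state processes that evolve during the episode regardless of the actions, as in restless bandits.

**Main Results and Contributions.** We show that the whole class can be learned from $\tilde O(\mathrm{poly}(H,L,\epsilon^{-1})S^2A^2)$ episodes (Theorem 3.1). Passing from two contexts to $M=2^L$ thus costs only a factor $\mathrm{polylog}(M)$ in this bound. To our knowledge, this is the first polynomial guarantee for latent MDPs with exponentially many contexts that needs no observability, separation or reachability condition. Three natural enlargements of the class have superpolynomial sample complexity (Theorem 3.2). One of them separates reward mixing from general latent MDPs with the same priors.

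There are three obstacles. First, only correlations between rewards seen in the same episode can be measured, so the tree need not be identifiable. We fit a separate forest to each trajectory. Second, a policy chooses what to observe after seeing rewards, so it can seek out outcomes on which a fitted model is wrong. We prove multiplicative accuracy along every adaptive policy. Third, biased traits require third moments, of which there are order $(SA)^3$. We pool them into order $(SA)^2$ groups.

**Related Work.** The closest results are [1] and its extension to $M$ contexts [3]. The latter has a better dependence on $\epsilon$ than ours, namely $\epsilon^{-2}$. General latent MDPs have sample complexity exponential in $M$ [2, 4], unless the contexts are separated [5]. Results for partially observable MDPs [6, 7] assume informative observations, and they scale at least polynomially with the number of hidden states, which here is $2^LS$.

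Cryan, Goldberg and Goldberg [8] learn two-state latent trees in total variation from independent samples of *all* leaves. Choo et al. [9] sharpen this in the symmetric case. Neither treats adaptively chosen leaves or correlations that cannot be measured.

We borrow several tools. Grouping leaves by thresholded covariances comes from [8]. Recovering a hidden bit from three leaves is classical [10], as is fitting a tree by a maximum spanning tree [11]. Our exploration combines the augmented MDP of [1] with the known-state argument of [14]. The first two lower bounds use the encoding of parity by a hidden chain from [12].

## 2 Problem Setup

Call a triple $x=(s,a,t)\in\mathcal S\times\mathcal A\times[H]$ a *site*, and let $n=SAH$.

**Definition 1 (Tree RM-MDP).** A tree RM-MDP $\mathcal M$ consists of transition probabilities $T(\cdot|x)$, an initial state and a rooted tree $G$. The tree has at most $L$ vertices called *traits*, one of which is the root. Its other vertices are the sites, each attached as a leaf to one trait.

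In each episode a fresh bit $\theta_v$ is drawn at every vertex. The root bit has an arbitrary law. Every other bit is generated from its parent's bit by an arbitrary $2\times2$ stochastic matrix. At site $x$, the agent observes the reward $r_x=\theta_x$ and moves to a state drawn from $T(\cdot|x)$, independently of all bits.

The learner knows only $S,A,H$ and $L$. Matrices with equal rows give independent traits, and deterministic matrices are allowed too. A random initial state is handled by prepending a step. One may always take $L\le n$, by deleting or bypassing traits of degree at most two.

Let $\Pi$ be the class of history-dependent policies. Let $V^\pi_{\mathcal M}$ be the expected total reward, and $V^*_{\mathcal M}=\max_{\pi\in\Pi}V^\pi_{\mathcal M}$.

**Definition 2 ($\epsilon$-optimal policy).** A policy $\pi$ is $\epsilon$-optimal if $V^*_{\mathcal M}-V^\pi_{\mathcal M}\le\epsilon$.

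### 2.1 Notation

For a vertex $v$, let $p_v$ and $\sigma_v$ be the mean and standard deviation of $\theta_v$. Put $\tilde\theta_v=(\theta_v-p_v)/\sigma_v$, or $0$ if $\sigma_v=0$. Define
$$\rho_{uv}=\mathbb E[\tilde\theta_u\tilde\theta_v],\qquad g_{ux}=\mathbb E[\tilde\theta_ur_x],\qquad C_{xy}=\mathrm{Cov}(r_x,r_y).$$
We write $p_u(\cdot)$ and $p_{uv}(\cdot,\cdot)$ for the laws of one and two bits. For a set $X$ of sites, $P(r_X)$ is the probability that its rewards take the values $r_X$. Hats denote estimates.

Our parameters are
$$\lambda=\frac{\epsilon}{C_0(H+L)^4},\qquad\alpha=\lambda^6,\qquad\gamma=\lambda^8,\qquad\tau=\lambda^{18},\qquad\delta=\lambda^{c_0},\qquad\iota=\log\frac{n}{\delta\eta}.$$
Here $\eta$ is the failure probability, and $c_0,C_0$ are large absolute constants, chosen in that order.

The algorithm flips each recorded reward independently with probability $\lambda$. The flipped rewards again satisfy Definition 1. **From now on, $P$ and the moments above refer to the flipped rewards.** Thus each value of a reward has probability at least $\lambda$ given all other bits.

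## 3 Algorithms

> **Algorithm 1: Learning Tree RM-MDPs**
> 1. Run Algorithm 2 three times, to estimate transitions, pair correlations and pooled third moments.
> 2. Form a simulator $\hat{\mathcal M}$ from $\hat T$ and Algorithm 3.
> 3. Return an optimal policy of $\hat{\mathcal M}$.

The guiding observation is that *three correlated rewards let us treat the trait between them as if it were observed.*

Let $i=(x,y,z)$ be three sites with nonzero pairwise covariances. The paths between them meet at one trait, the *center* of $i$. Let $W_i$ be its bit, complemented if necessary to be positively correlated with $r_x$. For a site $x$, put $W_x=r_x$. We use the notation of Section 2.1 for these bits too. Then
$$g_{ix}=\sqrt{\Big|\frac{C_{xy}C_{xz}}{C_{yz}}\Big|},\qquad g_{iy}=\frac{C_{xy}}{g_{ix}},\qquad g_{iz}=\frac{C_{xz}}{g_{ix}}.\tag{1}$$
The skewness $\chi_i=\mathbb E[\tilde W_i^3]$ determines the law of $W_i$:
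$$\chi_i=\mathbb E\prod_{x'\in i}\frac{r_{x'}-p_{x'}}{g_{ix'}},\qquad\sigma_i=(\chi_i^2+4)^{-1/2},\qquad p_i=\frac{1-\chi_i\sigma_i}{2}.\tag{2}$$
If $j$ is a site or another such triple, then
$$\rho_{ij}=\operatorname*{median}_{x'\in i}\frac{\sigma_{x'}\rho_{x'j}}{g_{ix'}},\qquad p_{ij}(b,b')=p_i(b)p_j(b')+(-1)^{b+b'}\sigma_i\sigma_j\rho_{ij}.\tag{3}$$
The first formula in (3) is applied to sites $j$ first, and then to triples. The second also holds for two sites. These identities are proved in Lemma D.1.

**Overview of our approach.** Section 3.1 estimates the inputs to (1)–(3) wherever a policy is likely to need them. Section 3.2 turns the estimates into reward predictions. Section 3.3 states the guarantees.

### 3.1 Pure Exploration of Correlations

A *labeling* assigns labels to some tuples of at most three sites with increasing times. A label is *open* while it has fewer samples than a given quota, and *closed* afterwards. A policy is *blind* if it ignores rewards.

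> **Algorithm 2: Pure Exploration** (given a labeling, a quota and a threshold)
> 1. For every $t_1<\dots<t_k$ with $k\le3$, compute a blind policy that maximizes the probability under $\hat T$ that $(x_{t_1},\dots,x_{t_k})$ has an open label.
> 2. If all these probabilities are below the threshold, stop.
> 3. Otherwise play the best of these policies for one episode. For each open label that occurs, record one sample from the lexicographically first tuple carrying it. Return to step 1.

Step 1 is dynamic programming in an MDP that remembers at most two earlier sites. Let $N=\lceil C_0\iota/\delta^2\rceil$. There are three phases.

1. **Transitions.** Each site is its own label, and a sample is the next state. The quota is $N_T=\lceil C_0(S+\iota)/\lambda^6\rceil$ and the threshold is $\lambda^2$. The row $\hat T(\cdot|x)$ is arbitrary while $x$ is open and empirical once it closes. After this phase $\hat T$ is frozen.

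2. **Pairs.** Each site and each pair is its own label, and a sample is the product of its rewards. The quota is $N$ and the threshold is $\lambda$. Closed labels give estimates $\hat p_x$ and $\hat C_{xy}$.

3. **Pooled triples.** Call $i=(x,y,z)$ an *anchor* if its sites and pairs closed in phase 2 and all three $|\hat C|$ are at least $\tau^2$. Compute $\hat g$ by (1), and give $i$ the label
$$\big(x,\ y,\ \lfloor\min(\hat g_{ix},1)/\delta\rfloor\big).$$
A sample is $\prod_{x'\in i}(r_{x'}-\hat p_{x'})/\hat g_{ix'}$. The quota is $N$ and the threshold is $\lambda$. We let $\hat\chi_i$ be the average of all samples with the label of $i$.

The label in phase 3 omits $z$. Its last entry locates the center along the path from $x$ to $y$, and this determines the skewness to high accuracy.

A set of sites on one trajectory is *covered* if all labels of its tuples in phases 2 and 3 are closed.

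### 3.2 Recovery of an Empirical Model along a Trajectory

> **Algorithm 3: Likelihood of Rewards** (given a covered set $X$ and values $r_X$)
> 1. By a fixed rule, pick $\tau_X\in[\tau,2\tau]$ at distance more than $3\delta$ from every $|\hat C_{xy}|$ with $x\ne y$ in $X$. Join $x$ and $y$ if $|\hat C_{xy}|\ge\tau_X$. Call the connected components *clusters*.
> 2. For each cluster $J$, let $I$ consist of the sites and anchors in $J$. Compute $\hat p_i,\hat\rho_{ij},\hat p_{ij}$ on $I$ from (1)–(3). Let $\hat F$ be a maximum spanning tree of $I$ for the weights $|\hat\rho_{ij}|$.
> 3. Let $\mathcal W_J$ be the set of $w\in\{0,1\}^I$ with $\hat p_{ij}(w_i,w_j)\ge\alpha$ on every edge of $\hat F$. Put
> $$\hat R_J(r_J)=\sum_{w\in\mathcal W_J:\ w_J=r_J}\ \prod_{i\in I}\hat p_i(w_i)\prod_{ij\in\hat F}\frac{\hat p_{ij}(w_i,w_j)}{\hat p_i(w_i)\hat p_j(w_j)}.\tag{4}$$
> 4. Return $\hat R(r_X)=\prod_J\hat R_J(r_J)$.

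A suitable $\tau_X$ exists because $6\delta H^2<\tau$. The sum (4) is computed by message passing on $\hat F$.

The simulator $\hat{\mathcal M}$ uses the transitions $\hat T$. At site $x_t$, after rewards $r_{1:t-1}$ at sites $x_{1:t-1}$, it pays $1$ with probability
$$\frac{\hat R(r_{1:t-1},1)}{\hat R(r_{1:t-1},0)+\hat R(r_{1:t-1},1)}.\tag{5}$$
It tosses a fair coin if $\{x_1,\dots,x_t\}$ is not covered or (5) is undefined.

### 3.3 Main Theoretical Results

**Upper Bound.**

**Theorem 3.1.** *There is an absolute constant $c$ such that the following holds for every tree RM-MDP and all $\epsilon,\eta\in(0,1/2]$. With probability at least $1-\eta$, Algorithm 1 explores for at most*
$$K=S^2A^2\,(HL/\epsilon)^{c}\,\log(SA/\eta)$$
*episodes, and for every $\pi\in\Pi$ the trajectory laws in $\mathcal M$ and $\hat{\mathcal M}$ are within $\epsilon/(2H)$ in total variation. On this event the returned policy is $\epsilon$-optimal.*

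Since we may take $L\le SAH$, the bound is polynomial in $S,A,H$ and $1/\epsilon$ for trees of any size. The constant $c$ given by our proof is large.

**Lower Bound.** There are two-context RM-MDPs that require $\Omega(S^2A^2/\epsilon^2)$ episodes [1]. They have $L=1$, so Theorem 3.1 is optimal in $S$ and $A$ up to logarithms. The next theorem concerns the structural conditions in Definition 1.

**Theorem 3.2.** *Let $k\ge1$ and $A\ge2$. Consider a learner that uses at most $K$ episodes and returns an $\epsilon$-optimal policy with probability at least $1/2$ on every instance.*

1. *If a reward may depend on two traits, then $K\ge A^k/2-4$. This holds with independent binary traits, $S=1$, $H=k+2$, $L=k+1$ and $\epsilon=1/4$.*
2. *The same bound holds if each reward depends on one trait, but traits take four values and form a path.*
3. *If the transition at each site may depend on one trait, then $K\ge A^k/2-4\cdot32^k$. This holds with binary traits on a path, $S=A+2$, $H=3k+2$, $L=2k+1$ and $\epsilon=32^{-k}/4$.*

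*None of these classes is learnable from $\mathrm{poly}(S,A,H,L,1/\epsilon)$ episodes.*

**Computational Complexity.** Exploration takes polynomially many arithmetic operations, and a step of the simulator evaluates (5) with $\mathrm{poly}(H)$ operations. Any given policy can therefore be evaluated efficiently. Only the final planning step can be expensive, and planning is NP-hard even when the model is known (Appendix C).

## 4 Analysis Overview

Theorem 3.1 follows from two lemmas. The first, proved in Appendix B, describes the outcome of exploration.

**Lemma 4.1 (Guarantee of Pure Exploration).** *With probability at least $1-\eta$, the three phases end within $K$ episodes and the following hold.*

*(a) For every policy, replacing $T$ by $\hat T$ changes the trajectory law by at most $\lambda/2$ in total variation.*

*(b) Under $\hat T$, the trajectory of any policy is covered with probability at least $1-H^3\lambda$.*

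*(c) In every covered set, $|\hat C_{xy}-C_{xy}|\le3\delta$. For all its sites and anchors, $\hat p_i$, $\hat\rho_{ij}$ and $\hat p_{ij}$ have error at most $\lambda^{30}$.*

A *querying rule* reads the rewards of at most $H$ distinct sites, one at a time. Each choice may depend on earlier rewards and on independent randomness. The second lemma, proved in Appendix A, is the core of the analysis.

**Lemma 4.2 (Accuracy along Adaptive Trajectories).** *Assume Lemma 4.1(c), and let $X$ be the set read by any querying rule. With probability at least $1-\lambda^2$, either $X$ is not covered or*
$$e^{-\lambda}\le\hat R(r_X)/P(r_X)\le e^{\lambda}.\tag{6}$$

*Proof of Theorem 3.1.* Work on the event of Lemma 4.1 and fix $\pi$. Replacing $T$ by $\hat T$ and then flipping rewards costs at most $\lambda/2+H\lambda$ in total variation. We compare the resulting process with $\hat{\mathcal M}$.

Its first $t$ steps form a querying rule. Call step $t$ *bad* if $\{x_1,\dots,x_t\}$ is covered and (6) fails for at least one of the two possible values of $r_t$. Each value has conditional probability at least $\lambda$. By Lemma 4.2, step $t$ is therefore bad with probability at most $\lambda$.

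At a covered step that is not bad, the odds in (5) are within a factor $e^{2\lambda}$ of the true conditional odds. The two probabilities then differ by at most $\lambda$. Coupling step by step and using Lemma 4.1(b), the processes differ with probability at most $H^3\lambda+2H\lambda$.

The total distance is at most $5H^3\lambda\le\epsilon/(2H)$. Hence every policy's values in $\mathcal M$ and $\hat{\mathcal M}$ differ by at most $\epsilon/2$, and the returned policy is $\epsilon$-optimal. $\square$

### 4.1 Key Ideas for Lemma 4.2

Inside a cluster, every branching trait is the center of an anchor. The bits $W_i$ therefore form a tree model whose pair laws we know accurately. The spanning tree can still be wrong, but only by confusing bits that nearly determine each other. Restricting to $\mathcal W_J$ discards the configurations on which this matters.

Between clusters, rewards have small covariances. This does not make the clusters nearly independent on every outcome, and a policy could search for the exceptions. We show that exceptions arise only through large messages on edges of the true tree. To bound one message, we fix all bits outside the subtree that sends it. The policy then becomes a fixed decision tree. The subtree depends on the outside through a single bit, so this conditioning costs only a factor of two.

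## 5 Discussions and Future Work

For tree-structured binary traits, exponentially many contexts can be learned with the same dependence on $S$ and $A$ as two. Several questions remain.

**Sharper Rates.** We have not optimized the exponents of $H$, $L$ and $1/\epsilon$. Our dependence on $L$ reflects a real effect of adaptivity. On a path of $L$ traits, binary search can locate a flip, so events of probability $1/L$ matter. Exploration that reacts to rewards might remove this dependence.

**Three-Valued Traits.** Two values are tractable and four are not. We do not know the answer for three.

**Mixtures of Trees.** A model with a few user types, each with its own tree, would contain both our setting and that of [3]. Identities (1)–(3) do not hold there.

## Appendix A. Proof of Lemma 4.2

### A.1 Notation

We use the elementary facts in Lemma D.1 throughout. Constants in $O(\cdot)$ in this appendix do not depend on $C_0$.

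Let $X$ be covered. Call a pair of distinct sites in $X$ *strong* if $|C_{xy}|\ge\tau_X$. By the choice of $\tau_X$, these are exactly the pairs joined in Algorithm 3.

For a cluster $J$, let $\Gamma_J$ be the smallest subtree of $G$ containing $J$. If $|J|\ge2$, it is the union of the paths between the strong pairs of $J$. Its vertices of degree at least three are *branch points*. Its sites and branch points divide it into paths, called *segments*.

A configuration is *common* if every two traits, equal or distinct, show a pair of values of probability at least $2\alpha/\lambda$. By a union bound,
$$P(\text{not common})\le8L^2\lambda^5.\tag{7}$$

### A.2 Analysis within a Cluster

**Lemma A.1.** *Let $E_J$ be the event $\{(W_i)_{i\in I}\in\mathcal W_J\}$. It depends only on the bits at the sites and branch points of $\Gamma_J$, and:*

*(a) $E_J$ holds in every common configuration;*

*(b) on $E_J$, the two ends of each segment show a pair of values of probability at least $\alpha/2$;*

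*(c) $e^{-\lambda^2}P(r_J,E_J)\le\hat R_J(r_J)\le e^{\lambda^2}P(r_J,E_J)$ for every $r_J$.*

*Proof.* If $|J|=1$, then $E_J$ always holds, and (c) follows from $p_x(\cdot)\ge\lambda$. Assume $|J|\ge2$. Put $\kappa=\lambda^{30}$ and $m=|I|\le H^3\le1/(C_0\lambda)$. The center of an anchor in $J$ is a branch point, which gives the first assertion.

In a common configuration, any two of the $W_i$ show values of probability at least $2\alpha$. Indeed, the bound is $2\alpha/\lambda$ for two traits, $2\alpha$ for a trait and a site, and $\lambda^2$ for two sites. Since $\kappa\le\alpha$, this proves (a).

*The true tree on $I$.* Let $u$ be a branch point, and take three edges of $\Gamma_J$ at $u$. Each lies on the path of a strong pair. As $|g|\le1/2$, the endpoint $x$ beyond that edge has $|g_{ux}|\ge2\tau$. The three endpoints have pairwise covariances at least $4\tau^2$ in absolute value. They therefore form an anchor with center $u$.

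Choose one such anchor to represent each branch point. Join the representatives and the sites along the segments. Attach each remaining anchor to the representative with the same center. This gives a tree $F$ on $I$ for which $W$ is Markov. Every segment lies on the path of a strong pair, so $|\rho|\ge\tau$ on every edge of $F$.

*Matching the two trees.* There is a bijection taking each edge $ij$ of $\hat F$ to an edge $i'j'$ on the $F$-path from $i$ to $j$. This is the exchange property of [15]. It follows from Hall's theorem, since the $F$-paths of any $k$ edges of $\hat F$ use at least $k$ edges.

Order the ends so that the path visits $i,i',j',j$ in turn. Then
$$|\rho_{ij}|=|\rho_{ii'}|\,|\rho_{i'j'}|\,|\rho_{j'j}|\le|\rho_{i'j'}|.$$
By maximality of $\hat F$, the nonnegative differences $|\rho_{i'j'}|-|\rho_{ij}|$ sum to at most $2m\kappa$. Hence $|\rho_{ii'}|$ and $|\rho_{j'j}|$ are at least $1-2m\kappa/\tau$.

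Put $\zeta=4m\kappa/\tau=4m\lambda^{12}$, and call an edge of $\hat F$ *tight* if it has $|\rho|\ge1-\zeta$. In a maximum spanning tree, every edge on the path from $i$ to $i'$ has weight at least $|\hat\rho_{ii'}|$. So the $\hat F$-paths from $i$ to $i'$ and from $j$ to $j'$ consist of tight edges.

*Comparing probabilities.* On a tight edge, the XOR of the two bits takes one usual value, except with probability $2\zeta$. Fix $w\in\mathcal W_J$. Its values on any edge of $\hat F$ have probability at least $\alpha-\kappa>2\zeta$. So $w$ has the usual XOR on every tight edge.

With probability at least $1-2m\zeta$, so does $W$. In that case $W_i=w_i$ if and only if $W_{i'}=w_{i'}$, and likewise for $j$ and $j'$. Thus corresponding entries of
$$\big(p_{ij}(w_i,w_j),\,p_i(w_i),\,p_j(w_j)\big)\quad\text{and}\quad\big(p_{i'j'}(w_{i'},w_{j'}),\,p_{i'}(w_{i'}),\,p_{j'}(w_{j'})\big)$$
differ by at most $2m\zeta$. All six are at least $\alpha/2$, which proves (b).

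Finally,
$$P(W=w)=\prod_ip_i(w_i)\prod_{i'j'\in F}\frac{p_{i'j'}(w_{i'},w_{j'})}{p_{i'}(w_{i'})p_{j'}(w_{j'})}.$$
Compare this with the summand in (4), factor by factor. The logarithms differ by
$$O\big(m(m\zeta+\kappa)/\alpha\big)=O(m^3\lambda^6)\le\lambda^2.$$
Summing over $w$ proves (c). $\square$

### A.3 Messages under Adaptive Queries

Let $G_X$ be the tree formed by the traits and the sites in $X$. For a vertex $v$ of $G_X$, let $X_v$ be the sites of $X$ at or below $v$. Conditioning on $r_{X_v}$ always means treating $X_v$ as a fixed set, then substituting the realized set and rewards.

If $v$ has parent $u$, call $v$ *quiet* when $g_{ux}^2\le2\tau$ for all $x\in X_v$. Define
$$\xi_v=\mathbb E[\tilde\theta_u\mid r_{X_v}],\qquad a_v=\gamma^{-1/2}|\xi_v|\,\mathbf 1\{v\text{ quiet}\},\qquad b_v=P(\text{not common}\mid r_{X_v}).$$
At the root, define $b_v$ in the same way and set $a_v=0$. Let $Y=\sum_v(a_v+b_v)$.

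**Lemma A.2.** *For every querying rule, $\mathbb E[Y]=O(\lambda^3/C_0)$.*

*Proof.* If $v$ is a site, its reward value has probability at least $\lambda$. So $b_v\le8L^2\lambda^4$ by (7), and $a_v\le\sqrt{2\tau/\gamma}/\lambda\le2\lambda^4$.

Now let $v$ be a trait. Fix the rule's randomness and all bits outside the subtree rooted at $v$. The rule becomes a deterministic decision tree of depth at most $H$ on the sites below $v$. Given the fixed data and $\theta_v=j$, the bits below $v$ have law
$$P(\cdot\mid\theta_v=j)\le P(\cdot)/P(\theta_v=j).$$
This has the following consequence. Suppose that, for each choice of the fixed data, a nonnegative function of these bits has mean at most $B$ under the unconditioned law $P$. Then its overall mean is at most $2B$, by averaging over the two values of $j$.

Let $\mathcal F$ be the partition defined by the decision tree. Its cells specify the values of sets of sites, so $b_v=P(\text{not common}\mid\mathcal F)$. By (7), $\mathbb E[b_v]\le16L^2\lambda^5$.

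For $a_v$, we may assume that $v$ has a parent $u$ with $\sigma_u>0$. Call a site $x$ *permitted* if $g_{ux}^2\le2\tau$. Stop the decision tree just before it reads a site that is not permitted, and let $\mathcal F'$ be the resulting partition. Then
$$|\xi_v|\,\mathbf 1\{v\text{ quiet}\}\le\big|\mathbb E[\tilde\theta_u\mid\mathcal F']\big|.$$
Under $P$, the right side has mean $2\sigma_ud$. Here $d$ is the total variation distance between the laws of the cell given $\theta_u=1$ and given $\theta_u=0$.

Couple the subtree under these two conditions, optimally along each edge. A child $w$ then differs only if its parent does, and in that case with probability $\beta_w$, the total variation distance between the rows of its matrix. A site $x$ differs with probability $|g_{ux}|/\sigma_u$.

Generate the traits first, and the sites as they are read. While the two runs agree, they read the same new site. Given the traits and the past, this site differs with probability at most
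$$\sum_{\text{traits }w}\mathbf 1\{w\text{ differs}\}\cdot\max\{\beta_x:x\text{ permitted and attached to }w\},$$
where the sum is over the subtree and an empty maximum is zero. Each summand has mean at most $\sqrt{2\tau}/\sigma_u$. Hence $d\le HL\sqrt{2\tau}/\sigma_u$, and
$$\mathbb E[a_v]\le4HL\sqrt{2\tau/\gamma}\le6HL\lambda^5.$$
Summing over the traits and the at most $H$ sites gives $\mathbb E[Y]=O((H+L)^3\lambda^4)=O(\lambda^3/C_0)$. $\square$

### A.4 Analysis between Clusters

**Lemma A.3.** *If $X$ is covered and $Y\le1/2$, then*
$$\Big|\log P(r_X)-\sum_J\log P(r_J,E_J)\Big|\le4Y+4L\lambda^2.$$

*Proof.* A trait $u\in\Gamma_J$ lies on the path of a strong pair, so some $y\in J$ has $g_{uy}^2\ge\tau_X$. For $x\in X\setminus J$ we have $|g_{ux}g_{uy}|\le|C_{xy}|<\tau_X$. Therefore
$$g_{ux}^2<\tau_X\le2\tau\qquad\text{for all }x\in X\setminus J.\tag{8}$$
In particular, $u$ lies in no other $\Gamma_{J'}$. The trees $\Gamma_J$ are thus vertex-disjoint.

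Partition $G_X$ into *pieces*: the trees $\Gamma_J$ and the remaining single traits. Fix a piece $U$ with top vertex $v$. Let $v_1,v_2,\dots$ be the vertices outside $U$ whose parents $u_1,u_2,\dots$ lie in $U$. Each $v_k$ is the top of another piece. By the Markov property and Lemma D.1(d), every event $E$ determined by the bits in $U$ satisfies
$$\frac{P(r_{X_v},E)}{\prod_kP(r_{X_{v_k}})}=\mathbb E\Big[\mathbf 1\{\theta_{X\cap U}=r_{X\cap U}\}\,\mathbf 1_E\prod_k(1+\xi_{v_k}\tilde\theta_{u_k})\Big].\tag{9}$$
Here the values $r$ and $\xi$ are held fixed, and all factors are nonnegative.

Let $E'$ be the event that every trait in $U$ shows a value of probability at least $\gamma$. It holds in every common configuration. On $E'$ we have $|\tilde\theta_{u_k}|\le\gamma^{-1/2}$, so the factor of a quiet $v_k$ lies in $[1-a_{v_k},1+a_{v_k}]$.

We now estimate $Q_U=P(r_{X_v})/\prod_kP(r_{X_{v_k}})$, using $|\log(1\pm y)|\le2y$ for $0\le y\le1/2$.

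**Case I: $U=\Gamma_J$ with $|J|\ge2$.** Take $E=E'\cap E_J$. By Lemma A.1(a), $P(E\mid r_{X_v})\ge1-b_v$. By (8), every $v_k$ is quiet.

Next condition on the bits at the sites and branch points of $\Gamma_J$, with values in $E_J$. The law of a trait on a segment then depends only on the two ends. By Lemma A.1(b), that trait violates $E'$ with probability at most $2\gamma/\alpha=2\lambda^2$. If $U$ has $L_U$ traits, it follows that
$$(1-2L_U\lambda^2)P(r_J,E_J)\le P(r_J,E)\le P(r_J,E_J).$$
Together with (9), these bounds give
$$|\log Q_U-\log P(r_J,E_J)|\le2b_v+2\sum_ka_{v_k}+4L_U\lambda^2.$$

**Case II: $U=\{v\}$ is a trait.** If it has no children, then $Q_U=1$. Otherwise at most one child is not quiet, since two such children would give a strong pair whose path passes through $v$. Number the children so that $v_k$ is quiet for $k\ge2$, and take $E=E'$. We have $P(E'\mid r_{X_v})\ge1-b_v$ and
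$$\mathbb E[\mathbf 1_{E'}(1+\xi_{v_1}\tilde\theta_v)]=P(E'\mid r_{X_{v_1}})\in[1-b_{v_1},1].$$
Hence $|\log Q_U|\le2b_v+2b_{v_1}+2\sum_{k\ge2}a_{v_k}$.

**Case III: $U=J$ is a single site.** Then $Q_U=P(r_J)=P(r_J,E_J)$.

The product of all $Q_U$ telescopes to $P(r_X)$. In the sum of the error bounds, each $b_v$ appears at most twice and each $a_v$ at most once. $\square$

### A.5 Completing the Proof

By Lemma A.2 and Markov's inequality, $Y\le\lambda/8$ with probability at least $1-\lambda^2$, once $C_0$ is large. If $X$ is also covered, Lemmas A.1(c) and A.3 give
$$|\log\hat R(r_X)-\log P(r_X)|\le H\lambda^2+\lambda/2+4L\lambda^2\le\lambda.\qquad\square$$

## Appendix B. Proof of Lemma 4.1

**Concentration.** Exploration policies are blind. Given earlier episodes and the current sequence of sites, the recorded rewards therefore have law $P$. Apply the standard concentration bound for empirical distributions in phase 1, and Azuma's inequality to the successive samples of each label in phases 2 and 3. By a union bound, with probability at least $1-\eta/2$ all closed labels satisfy the following.

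- In phase 1, $\hat T(\cdot|x)$ is within $\lambda^3$ of $T(\cdot|x)$ in total variation.
- In phase 2, the sample average is within $\delta$ of its mean.
- In phase 3, the sample average is within $\delta B$ of the average of the conditional means. Here $B$ is a bound on the absolute value of a sample, fixed at the end of phase 2.

We work on this event.

**Parts (a) and (b).** If all rewards are fixed in advance, any policy becomes blind. The stopping condition of Algorithm 2 therefore applies to every policy in $\Pi$.

After phase 1, any policy meets an open site with probability at most $H\lambda^2$ under $\hat T$. Coupling $T$ and $\hat T$ until then gives distance at most $H\lambda^2+H\lambda^3\le\lambda/2$. This is (a). Part (b) is a union bound over the $H+\binom H2+\binom H3\le H^3$ tuples of times.

**Number of episodes.** The same coupling shows that an episode of phase 1 records a sample with conditional probability at least $\lambda^2-H\lambda^3\ge\lambda^2/2$. In the later phases this probability is at least $\lambda/2$, by (a). The total number of samples is at most
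$$Q=nN_T+2n^2N+n^2(1+1/\delta)N.$$
Apply a Chernoff bound to the run, stopped if an inaccurate row of $\hat T$ ever closes. Except with probability $\eta/2$, it lasts $O((Q+\iota)/\lambda^2)$ episodes. This is at most $K$ for a suitable absolute constant $c$.

**Part (c).** The bound $|\hat C_{xy}-C_{xy}|\le3\delta$ is immediate. For an anchor $i$, all three true covariances are then at least $\tau^2/2$ in absolute value. Hence $\sigma_i\ge|g_{ix'}|\ge\tau^2$ for $x'\in i$. For a site, $\sigma_x^2\ge\lambda/2$.

Each quantity in (1)–(3) is obtained from site means, covariances and skewnesses by a bounded number of arithmetic operations, square roots and medians. All true denominators and radicands are at least $\tau^{O(1)}$ in absolute value. All true intermediate values are at most $\tau^{-O(1)}$. For large $c_0$, input errors of size $\delta\tau^{-O(1)}$ therefore give output errors of size $\delta\tau^{-O(1)}$, with exponents that do not depend on $c_0$.

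In particular, $\hat g$ has such an error and $B\le\tau^{-O(1)}$. By (2), a sample from an anchor $j$ has conditional mean within $\delta\tau^{-O(1)}$ of $\chi_j$.

It remains to justify pooling. Let $i=(x,y,z)$ and $j=(x,y,z')$ have the same label. Both centers lie on the path from $x$ to $y$. Say the center of $i$ is at least as close to $x$. Then $g_{jx}=g_{ix}\rho_{ij}$, so
$$1-\rho_{ij}=\frac{g_{ix}-g_{jx}}{g_{ix}}\le\delta\tau^{-O(1)}.$$
By Lemma D.1(c), $|p_i-p_j|\le2(1-\rho_{ij})$. As a function of the mean, the skewness of a bit has derivative $-1/(2\sigma^3)$. Also $\sigma\ge\tau^2$ between $p_i$ and $p_j$, by concavity. Thus $|\chi_i-\chi_j|\le\delta\tau^{-O(1)}$.

It follows that $|\hat\chi_i-\chi_i|\le\delta\tau^{-O(1)}$, and hence that all estimates in (c) have error $\delta\tau^{-O(1)}$. Choosing $c_0$ large makes this at most $\lambda^{30}$. $\square$

## Appendix C. Proof of the Lower Bound (Theorem 3.2)

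Each construction has a null environment $\mathcal M_0$ and one environment $\mathcal M_{a^*}$ for every *key* $a^*\in[A]^k$. A trajectory *tries* a key if it plays those actions at $k$ designated steps. The constructions have three properties.

- All policies have the same value $v_0$ in $\mathcal M_0$.
- The environments $\mathcal M_{a^*}$ and $\mathcal M_0$ differ only in the conditional law of the last reward, and only on trajectories that try $a^*$.
- The optimal value in $\mathcal M_{a^*}$ is at least $v_0+\Delta$.

A policy that is $\Delta/2$-optimal in $\mathcal M_{a^*}$ must then try $a^*$ with probability at least $\Delta/2$ in $\mathcal M_0$. So one policy serves at most $2/\Delta$ keys. A learner's runs in $\mathcal M_{a^*}$ and $\mathcal M_0$ can be coupled until it tries $a^*$, and the null run tries at most $K$ keys. For a uniformly random key, the success probability is therefore at most $(K+2/\Delta)/A^k$. Hence
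$$K\ge A^k/2-2/\Delta.\tag{10}$$

Below, bits are written as signs, and a reward *shows* $\omega$ if it equals $(1+\omega)/2$. At a *bet on $\omega$*, the first action shows $\omega$ and all others show $-\omega$.

**Parts 1 and 2.** Let $\omega_0,\dots,\omega_k$ be independent fair signs. The first reward shows $\omega_0$. At the $t$-th key step, action $a_t^*$ shows $\omega_{t-1}\omega_t$, and every other action shows a fresh fair sign. The last step is a bet on $\omega_k$.

The rewards are independent and fair unless the key is tried. If it is tried, the first $k+1$ rewards are still independent and fair, and their signs multiply to $\omega_k$. Thus (10) holds with $\Delta=1/2$, which proves part 1. For part 2, use the traits $(\omega_{t-1},\omega_t)$. They take four values and form a Markov chain.

**Part 3.** Here a wrong action will erase a correlation without changing anything else that the agent sees. Take fair signs on the path
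$$\omega_0-u_1-\omega_1-\dots-u_k-\omega_k,$$
with correlation $1/2$ on every edge. The episode begins with $k$ blocks of three steps, which pay nothing. At each step the agent either survives or falls into an absorbing state with no reward.

The first step of block $t$ is a key step, and the state remembers its action until the block ends. If that action is $a_t^*$, each of the three steps is survived with probability $1/2$. Otherwise the survival probabilities are
$$\mathbf 1\{u_t=1\},\qquad\frac1{2+\omega_{t-1}},\qquad\frac1{2+\omega_t}.$$
A survivor of all blocks receives a reward showing $\omega_0$ and then bets on $\omega_k$. This uses $A+2$ states. In the null environment, all survival events and both final rewards are fair coins.

Relative to uniform signs, $(\omega_0,\dots,\omega_k)$ has density $\prod_t(1+\omega_{t-1}\omega_t/4)$. We track the unnormalized density among survivors. A correct block halves its $t$-th factor at each step. A wrong block replaces that factor successively by
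$$\tfrac12(1+\omega_{t-1}/2)(1+\omega_t/2),\qquad\tfrac14(1+\omega_t/2),\qquad\tfrac18.$$
The other factors are invariant under flipping all signs on either side of block $t$. So only the constant term of the $t$-th factor contributes to the total mass. Every step is therefore survived with conditional probability exactly $1/2$.

Among final survivors, $\omega_0$ and $\omega_k$ are fair. They are independent if some block was wrong, and have correlation $4^{-k}$ otherwise. Thus (10) holds with $\Delta=8^{-k}\cdot4^{-k}/2$. Taking $A=32^k$ and letting $k$ grow rules out any polynomial bound. $\square$

**Hardness of planning.** Given an instance of set cover, assign an independent fair trait to each element. In each of $k$ rounds, the agent picks a set and walks through rewards showing its elements, padded with fair coins to a common length. It then bets once on each element. The optimal value is $H/2$ plus half the largest number of elements covered by $k$ sets. Computing it to within $1/5$ is therefore NP-hard.

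## Appendix D. Auxiliary Lemmas

**Lemma D.1.**

*(a) If $u$ lies on the path from $v$ to $w$, then $\rho_{vw}=\rho_{vu}\rho_{uw}$. For distinct sites $x,y$ and any trait $u$, $|C_{xy}|\ge|g_{ux}g_{uy}|$. If $u$ lies on their path, then $C_{xy}=g_{ux}g_{uy}$.*

*(b) If $\sigma_u>0$, then $g_{ux}=\sigma_u\big(\mathbb E[r_x\mid\theta_u=1]-\mathbb E[r_x\mid\theta_u=0]\big)$. Always $|g_{ux}|\le\sigma_u\le1/2$.*

*(c) Let $\zeta<1$. If $\rho_{uv}\ge1-\zeta$, then $P(\theta_u\ne\theta_v)\le2\zeta$. If $\rho_{uv}\le-(1-\zeta)$, then $P(\theta_u=\theta_v)\le2\zeta$.*

*(d) If $P(E)>0$, then $P(E\mid\theta_u)=P(E)\big(1+\mathbb E[\tilde\theta_u\mid E]\,\tilde\theta_u\big)$.*

*(e) Identities (1)–(3) hold.*

*Proof.* Every function $f$ of the bit $\theta_u$ equals $\mathbb E[f]+\mathbb E[f\tilde\theta_u]\tilde\theta_u$ almost surely. This gives (b), (d) and $\mathbb E[\tilde\theta_v\mid\theta_u]=\rho_{uv}\tilde\theta_u$.

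The branches at $u$ are independent given $\theta_u$, which gives the equalities in (a). For the inequality, move $u$ to the nearest vertex on the path from $x$ to $y$. This cannot decrease $|g_{ux}|$ or $|g_{uy}|$.

For (c), complement one bit if necessary so that $\rho_{uv}>0$. The regression slopes $\rho_{uv}\sigma_v/\sigma_u$ and $\rho_{uv}\sigma_u/\sigma_v$ are differences of probabilities, so each is at most $1$. Their product is $\rho_{uv}^2\ge1-2\zeta$, so each is at least $1-2\zeta$. The first equals
$$1-P(\theta_v=0\mid\theta_u=1)-P(\theta_v=1\mid\theta_u=0),$$
and the claim follows.

For (e), identity (1) follows from (a). The first identity in (2) follows from the conditional independence of the three rewards given their center. The rest of (2) inverts $\chi=(1-2p)/\sqrt{p(1-p)}$.

In (3), the vertex of $j$ lies in at most one of the three branches at the center of $i$ that contain its sites. By (a), at least two of the three ratios equal $\rho_{ij}$, and so does their median. The last identity expresses the law of two bits through their means and covariance. $\square$
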